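\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ua}{\underline{a}}
\newcommand{\neff}{n_{\rm eff}}

\begin{document}

\title{Volatility prediction comparison under rapidly varying volatility:\\ A sharp threshold for robust proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Volatility forecasts are scored against a proxy, and the reliability of the scores depends on the average relative error of that proxy. Wang, An and Zhu (2021) bounded this error over $T$ dates, at confidence $1-2e^{-z}$, by a multiple of $\sqrt{z/T}$ plus a smoothing bias. They assumed independent returns and oracle truncation levels. We construct a proxy with data-driven truncation levels that attains the rate $\sqrt{z/T}$ without the bias term, for martingale difference returns with conditional kurtosis at most $K$. We also determine how quickly volatility may move. Suppose the log-variance changes at speed at most $1/m$, up to bounded fluctuations, and let $\ell=\min\{z,\sqrt{T/z}\}$ be large. The rate $\sqrt{z/T}$ is attained if $m\ge(1+\varepsilon)Kz/(\log\ell)^2$, and no proxy attains it if $m\le(1-\varepsilon)Kz/(\log \ell)^2$. For $z=\log T$, the critical time scale is $K\log T/(\log\log T)^2$, whereas the earlier bound needs a time scale polynomial in $T$. A second, simpler proxy attains the same rate for GARCH returns, even when their unconditional fourth moment is infinite. Both results give finite-sample guarantees for comparing volatility predictors of any form.
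\end{abstract}

\section{Introduction}

The conditional variance of a financial return is not revealed even after the return has been observed. Competing forecasts must therefore be scored against a proxy. \cite{HL06} and \cite{Patton11} identified the losses under which a conditionally unbiased proxy preserves the ranking of forecasts in expectation. \cite{LP18} and \cite{HK23} studied tests of predictive accuracy based on proxies, and \cite{FMP26} showed that heavy tails can severely distort the usual tests. These results concern expectations or limiting distributions.

\cite{WAZ21} asked what can be guaranteed in a finite sample. They showed that the effect of a proxy $\hat\sigma_t^2$ on a comparison is governed by
\begin{equation}\label{eq:D}
D(q)=\frac1T\sum_{t=1}^T q_t\Big(\frac{\hat\sigma_t^2}{\sigma_t^2}-1\Big),
\end{equation}
where the weights $q_t$ depend on the loss and the predictors. Their main result, Theorem 5, treats an exponentially weighted Huber proxy. Under finite fourth moments it bounds $D(q)$, with probability at least $1-2e^{-z}$, by a multiple of $\sqrt{z/T}$ plus a smoothing bias. The returns are independent given the volatility path, the Huber loss is assumed to be locally strongly convex, and the truncation levels are set from the unknown local fourth moments. The local window is long, so the bias is negligible only when volatility moves very slowly. The authors name GARCH dynamics, dependent innovations and the unknown speed of volatility among the remaining problems. We know of no later improvement of their bound.

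The literature on robust mean estimation does not settle these problems. Sub-Gaussian deviations under a finite variance were obtained by \cite{Catoni12} and \cite{DLLO16}. The optimal constant can be reached without knowing the variance \citep{LV20,Rubtsov26}, and martingale data can be handled when a variance bound is known \citep{WR23}. These methods estimate one mean, using a common or a known scale. In \eqref{eq:D} each date has its own unknown scale, and a single output sequence has to serve all weights $q$. A large squared return should be kept if volatility is high and clipped if it is low, and the distinction has to be drawn from neighboring returns that are themselves heavy-tailed.

In this work we find out when the distinction can be drawn. Let $m$ be the number of dates that the log-variance needs to move by one unit, apart from bounded fluctuations, and let $K$ bound the conditional kurtosis. Our first result is a deviation bound for a clipped squared return whose clipping level is computed from two pilot estimates. Neighboring returns affect only the clipping level, so there is no smoothing bias. The bound is two-sided and allows martingale dependence and predictable weights. Our second result is a lower bound for all proxies. Together they show that the rate $\sqrt{z/T}$ has a sharp threshold at
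\begin{equation}\label{eq:mstar}
m_*=\frac{Kz}{(\log \ell)^2},\qquad \ell=\min\{z,\sqrt{T/z}\}.
\end{equation}
For the choice $z=\log T$ recommended by \cite{WAZ21}, this is $K\log T/(\log\log T)^2$. Their bound has the order $\sqrt{z/T}$ over the same class of paths only if $m$ is at least of order $\sqrt{T\log T}$. Our third result covers mean-reverting volatility with unbounded jumps, including GARCH(1,1).

Several ingredients come from earlier work. Clipped squared returns with oracle levels appear in Theorem 3 of \cite{WAZ21}, and thresholds proportional to a local variance estimate are common in jump filtering \citep{CPR10}. Our first pilot uses the median of means \citep{NY83}. The second inverts a product of nonnegative factors, as do the confidence bounds obtained by betting \citep{WSR24,Mineiro22}. Our counting lemma is a weighted form of the disjointness argument of \cite{ET90}. The new elements are the two-stage clipping rule, the calibration of the second pilot, and the lower bound that matches it.

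Section \ref{sec2} reduces forecast comparison to \eqref{eq:D}. Section \ref{sec3} constructs the proxies and states the upper and lower bounds. Section \ref{sec4} applies them to predictors, and Section \ref{sec5} discusses what remains open. The proofs are in the appendix.

\section{Evaluation of volatility forecasts}\label{sec2}

\subsection{Robust loss functions}

Let $X_1,\dots,X_T$ be returns adapted to a filtration $(\cF_t)$, with conditional variances $\sigma_t^2$ given $\cF_{t-1}$. Write $[T]=\{1,\dots,T\}$. A sequence is predictable if its $t$th term is $\cF_{t-1}$-measurable, and a predictor is a positive predictable sequence $(h_t)$. A proxy is a sequence of nonnegative measurable functions $\hat\sigma_t^2$ of $(X_1,\dots,X_T)$. It may use future returns, since evaluation takes place afterwards.

The robust losses of \cite{Patton11} have the form
\begin{equation}\label{eq:loss}
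L(\sigma^2,h)=f(h)+g(h)\sigma^2+f_0(\sigma^2).
\end{equation}
The mean squared error has $g(h)=-2h$, and the quasi-likelihood (QL) loss has $g(h)=1/h$. The term $f_0$ cancels between predictors, and we always omit it from loss differences.

\subsection{The deviation radius of a proxy}

Take two predictors $(h_{1t})$ and $(h_{2t})$. By \eqref{eq:loss}, replacing $\sigma_t^2$ with $\hat\sigma_t^2$ changes the difference of their average losses by exactly $D(q)$, where $q_t=\sigma_t^2\{g(h_{1t})-g(h_{2t})\}$. These weights are predictable but unobserved. We therefore say that a proxy has \emph{radius $r$ at level $z$} over a class of models if
\begin{equation}\label{eq:radius}
\PP\{|D(q)|>r\}\le e^{-z}
\end{equation}
for every model in the class and every predictable $q$ with $\max_t|q_t|\le1$. For weights bounded by $Q$, the deviation is then at most $Qr$. The zero proxy has radius $1$.

\section{Robust volatility proxies}\label{sec3}

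\subsection{Problem setup}

\begin{assumption}\label{a1}
For $t\in[T]$, $\EE(X_t\mid\cF_{t-1})=0$ and $\sigma_t^2=\EE(X_t^2\mid\cF_{t-1})\in(0,\infty)$. For a constant $\kappa>0$, the variables $U_t=X_t^2/\sigma_t^2$ satisfy $\EE\{(U_t-1)^2\mid\cF_{t-1}\}\le\kappa$.
\end{assumption}

Thus $\kappa$ bounds the central kurtosis, and $K=1+\kappa$ bounds the usual kurtosis.

\begin{assumption}\label{a2}
For a constant $R\ge1$ and an integer $m\ge1$, almost surely
\[
\sigma_s^2\le R\,e^{|s-t|/m}\,\sigma_t^2\qquad\text{for all }s,t\in[T].
\]
\end{assumption}

We call $m$ the time scale. Volatility may depend on past returns, may oscillate by a factor $R$ from one date to the next, and may range over a factor exponential in $T/m$ during the sample. The assumption becomes weaker as $m$ decreases. Let $r_*=r_*(T,z,\kappa,R,m)$ be the infimum of the radii at level $z$ of all proxies, over the class defined by Assumptions \ref{a1} and \ref{a2}. Our bounds are expressed through
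\[
n=\frac mK,\qquad \rho=\sqrt{\frac{Kz}{m}}=\sqrt{\frac zn}.
\]
When $\rho<1$ one can simply use a smaller $m$, so we concentrate on $\rho\ge1$.

\subsection{Clipping with two pilot estimates}

Set
\[
\Lambda=R^2\exp\Big(\rho+\frac{12\rho}{\sqrt n}+14\Big),\qquad b=\sqrt{\frac{\kappa T}{z+\rho^2\Lambda}}.
\]
Divide $[T]$ into consecutive blocks $I_1,\dots,I_M$ of length $m$, the last of which may be incomplete. Let $t_i$ be the first date of $I_i$.

The first pilot estimates the local scale. In each complete block $I_j$, form $\lfloor m/\lceil64\kappa\rceil\rfloor$ consecutive groups of $\lceil64\kappa\rceil$ dates. Let $\mu_j$ be the lower median of the group averages of $X_t^2$, and put
\[
a_i=\max\{e^{-2|i-j|}\mu_j:\ j\ne i,\ I_j\text{ complete}\}.
\]
This pilot is accurate up to a constant factor on most blocks, but it can be far too large on a few.

The second pilot is a conservative lower estimate of the local scale. Let $\ua_i$ be the unique solution $a>0$ of
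\begin{equation}\label{eq:lcb}
\sum_{s\in[T]\setminus I_i}\log\Big(1+e^{-(1+1/\rho)|s-t_i|/m}\,\frac{X_s^2}{Ka}\Big)=\frac{n(\rho+4)^2}{2},
\end{equation}
with $\ua_i=0$ if all returns outside $I_i$ vanish. The left side decreases in $a$, so the equation can be solved by bisection.

For $t\in I_i$, our proxy is
\begin{equation}\label{eq:proxy}
\hat\sigma_t^2=\min(X_t^2,c_i),\qquad
c_i=\max\Big\{c\in[0,ba_i]:\ \sum_{s\in I_i}\min(X_s^2,c)\le(b+m)\Lambda\,\ua_i\Big\}.
\end{equation}
The first pilot limits each observation, and the second limits the total of each block. The only inputs besides the returns are $z,\kappa,R$ and $m$. None of them carries information about the level of volatility.

\subsection{Average deviation of the proxy}

\begin{thm}\label{thm1}
There is a constant $C$, depending only on $R$, with the following property. Suppose Assumptions \ref{a1} and \ref{a2} hold, $\rho\ge1$, $n\ge C$ and $b\ge CK^2/\kappa$. Then for every predictable $q$ with $\max_t|q_t|\le Q$, the proxy \eqref{eq:proxy} satisfies
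\[
\PP\bigg[|D(q)|\le CQ\bigg\{\sqrt{\frac{\kappa z}{T}}+\rho\sqrt{\frac{\kappa\Lambda}{T}}+\frac{Kz\Lambda}{T}\bigg\}\bigg]\ge1-e^{-z}.
\]
\end{thm}

\begin{rem}
For $\kappa\ge1$, the condition on $b$ only asks that the first two terms in braces be below a small constant. If $z$ exceeds a constant and $m=\lfloor Kz\rfloor$, then $\rho$ and $\Lambda$ are bounded and the radius is of order $\sqrt{\kappa z/T}$. At a fixed confidence level, the block length therefore need not grow with $T$.
\end{rem}

We next check that Theorem \ref{thm1} covers the setting of \cite{WAZ21}. Their proxy uses exponentially decaying weights $w_{s,t}$, summing to one over a forward window $t\le s\le t+m'$. Write
\[
\neff=\Big(\sum_sw_{s,t}^2\Big)^{-1},\quad \kappa_s=\EE(X_s^2-\sigma_s^2)^2,\quad
\kappa_t^\dagger=\neff\sum_sw_{s,t}^2\kappa_s,\quad \delta_{0,t}=\sum_sw_{s,t}\sigma_s^2-\sigma_t^2 .
\]
Conditions 1--3 of their Theorem 5 involve a constant $c>0$ and imply
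\begin{equation}\label{eq:waz}
|\delta_{0,t}|\le\frac c2\sqrt{\kappa_t^\dagger}\quad(t\in[T]),\qquad \neff\ge\frac{2\sqrt T}{c}\ge32z.
\end{equation}
Their deviation constant depends on an upper bound for $\kappa_s/\sigma_t^4$ within a window. We add only that the central kurtosis stays away from zero.

\begin{prop}\label{prop1}
Let the returns be independent and centered. Suppose that \eqref{eq:waz} holds and that $A^{-1}\sigma_s^4\le\kappa_s\le A\sigma_t^4$ whenever $t\in[T]$ and $t\le s\le t+m'$. There is a constant $C$, depending only on $A$ and $c$, such that for $z\ge1$ and $T\ge Cz$ the proxy \eqref{eq:proxy}, with inputs chosen from $A,c,z$ alone, has radius $C\sqrt{z/T}$ at level $z$.
\end{prop}

\begin{rem}
In this setting the bias term, the strong convexity condition and the oracle truncation levels can thus all be removed. The bias term can be large. For $\sigma_t^2=e^{t/m}$ and $q\equiv1$, the additive term in the earlier bound is at least $\delta_{0,t}/\sigma_t^2\ge\sum_sw_{s,t}(s-t)/m\gtrsim\neff/m$. By \eqref{eq:waz}, this is $O(\sqrt{z/T})$ only if $m\gtrsim\sqrt{Tz}$. For fixed $c$ it requires $m\gtrsim T/\sqrt z$.
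\end{rem}

\subsection{Lower bound and the critical time scale}

The factor $e^\rho$ in $\Lambda$ cannot be avoided.

\begin{thm}\label{thm2}
For every $\kappa>0$ there is a constant $C'$ such that, for all $z\ge2$, $T\ge C'z$, $R\ge1$ and $m\ge1$,
\begin{equation}\label{eq:low1}
r_*\ge\frac18\sqrt{\frac{\kappa z}{T}}.
\end{equation}
If also $\rho\ge1$, then with $\Lambda_0=\exp(\rho-C'\rho/\sqrt m)$,
\begin{equation}\label{eq:low2}
r_*\ge\frac1{C'\rho^2}\min\bigg\{\rho,\ \rho\sqrt{\frac{\Lambda_0}{T}}+\frac{z\Lambda_0}{T}\bigg\}.
\end{equation}
Both bounds remain true if the returns are required to be independent and the volatilities and weights deterministic.
\end{thm}

\begin{rem}
Here is the intuition for $\rho$. A peak and a valley of the log-variance can separate by a height $H$ and meet again within about $mH$ dates. Under kurtosis $K$, all but a fraction $1/K$ of the returns may be zero. For the valley to look like the peak, only the nonzero squared returns have to be inflated. Inflation by $e^u$ can have probability about $e^{-2u}$, and $u$ averages $H/2$. The imitation therefore has probability about $\exp(-mH^2/K)$, which equals $e^{-z}$ at $H=\rho$.
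\end{rem}

For fixed $\kappa$ and $R$, Theorems \ref{thm1} and \ref{thm2}, together with $r_*\le1$, determine $r_*$ up to a factor of order $\rho^2e^{O(\rho/\sqrt m)}$ whenever both apply. This is enough to locate the transition with its exact constant.

\begin{cor}\label{cor1}
Fix $\kappa>0$, $R\ge1$ and $\varepsilon\in(0,1)$, and define $\ell$ and $m_*$ by \eqref{eq:mstar}. The following statements hold once $\ell$ exceeds a constant depending on $\kappa,R,\varepsilon$.
\begin{enumerate}
\item If $m\ge(1+\varepsilon)m_*$, then $\frac18\sqrt{\kappa z/T}\le r_*\le C\sqrt{\kappa z/T}$, where $C$ depends only on $R$. The upper bound is attained by \eqref{eq:proxy} with $\lceil(1+\varepsilon)m_*\rceil$ in place of $m$, so the true time scale need not be known.
\item If $m\le(1-\varepsilon)m_*$, then $r_*\ge\ell^{\varepsilon/5}\sqrt{\kappa z/T}$.
\end{enumerate}
\end{cor}

\subsection{Mean-reverting volatility}

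A GARCH process with unbounded innovations can jump by an arbitrary factor, so it does not satisfy Assumption \ref{a2}. Mean reversion can take the place of that assumption.

\begin{assumption}\label{a3}
For constants $v>0$, $A\ge1$ and $\phi\in[0,1)$, we have $\EE\sigma_1^2\le Av$ and, for $t\in[T]$,
\[
\sigma_t^2\ge v,\qquad \EE(\sigma_{t+1}^2\mid\cF_{t-1})\le(1-\phi)Av+\phi\sigma_t^2 .
\]
\end{assumption}

The stationary GARCH(1,1) model $\sigma_{t+1}^2=\omega+\alpha X_t^2+\beta\sigma_t^2$ of \cite{Bollerslev86}, with $\alpha+\beta<1$, satisfies this with $v=\omega$, $\phi=\alpha+\beta$ and $A=1/(1-\phi)$. Assumption \ref{a1} then concerns only the innovations, and $\EE X_t^4$ may be infinite. Here one clipping level suffices. With $\sup\emptyset=0$, define
\begin{equation}\label{eq:proxy2}
\hat\sigma_t^2=\min(X_t^2,\hat c),\qquad \hat c=\sup\Big\{c>0:\ \sum_{s=1}^T\min(X_s^2/c,1)\ge\sqrt{Tz}\Big\}.
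\end{equation}
This proxy has no input other than $z$.

\begin{thm}\label{thm3}
Under Assumptions \ref{a1} and \ref{a3}, there is a constant $C$, depending only on $\kappa,A,\phi$, such that for $z\ge1$ and $T\ge Cz$ the proxy \eqref{eq:proxy2} has radius $C\sqrt{z/T}$ at level $z$.
\end{thm}

\section{Comparison of predictors}\label{sec4}

The deviation bounds of \cite{WAZ21} are for deterministic weights. They handle the randomness of the predictors separately, in their Theorem 7, for Huber and moving average predictors. Since our weights may be predictable, we need no assumption on how the predictors are built. Write
\[
L_j=\frac1T\sum_{t=1}^TL(\sigma_t^2,h_{jt}),\qquad \hat L_j=\frac1T\sum_{t=1}^TL(\hat\sigma_t^2,h_{jt}).
\]
Our target $L_j$ is the loss that predictor $j$ actually incurs against the true variance.

\begin{cor}\label{cor2}
Suppose a proxy has radius $r$ at level $z$. Let $(h_{1t}),\dots,(h_{Nt})$ be predictors with $\sigma_t^2|g(h_{jt})-g(\sigma_t^2)|\le Q$ for all $j$ and $t$. With probability at least $1-Ne^{-z}$,
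\[
|(\hat L_j-\hat L_k)-(L_j-L_k)|\le2Qr\qquad\text{for all }j,k.
\]
On this event, every pair with $|L_j-L_k|>2Qr$ is ranked correctly.
\end{cor}

\begin{rem}
For the QL loss, the condition reads $|\sigma_t^2/h_{jt}-1|\le Q$. When $Q\ge1$, it only rules out underprediction by a factor greater than $1+Q$.
\end{rem}

\section{Discussions}\label{sec5}

A reliable comparison of forecasts does not require an accurate estimate of volatility at each date. It requires clipping levels of the right order on most dates, and a limit on the damage done on the others. Corollary \ref{cor1} identifies the shortest time scale on which this is possible at the rate $\sqrt{z/T}$.

Some questions remain. Below the critical time scale, our bounds differ by the factor $\rho^2e^{O(\rho/\sqrt m)}$. The proxy \eqref{eq:proxy} uses upper bounds on $\kappa$ and $R$, and we do not know whether the exact threshold can be reached without them. Its numerical constants were chosen to keep the proof short and are too large for samples of practical size. Finally, Theorem \ref{thm2} concerns proxies built from the returns alone. Intraday data, or the forecasts themselves, may carry further information about the local scale.

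\appendix
\section{Proofs}

Write $\EE_{t-1}$ for expectation given $\cF_{t-1}$. We use two standard inequalities. First, let $Y_t$ be martingale differences with $|Y_t|\le B$ and $\sum_t\EE_{t-1}Y_t^2\le V$, where $B$ and $V$ are constants. The inequality of \cite{Freedman75} gives, for $y>0$,
\begin{equation}\label{eq:freedman}
\PP\Big(\Big|\sum_tY_t\Big|>\sqrt{2Vy}+By\Big)\le2e^{-y}.
\end{equation}
Second, let $Y_t\in[0,B]$ be adapted. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\{\sum_{s\le t}(Y_s-2\EE_{s-1}Y_s)/B\}$ is a supermartingale, and so
\begin{equation}\label{eq:chernoff}
\PP\Big(\sum_tY_t>2\sum_t\EE_{t-1}Y_t+By\Big)\le e^{-y}.
\end{equation}

Let $J$ be an interval of block indices. We say that an event has \emph{type} $(J,p)$ if it is measurable at the last date of these blocks and its conditional probability, given the information just before their first date, is at most the constant $p$.

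\begin{lem}\label{lem1}
Let $E_\alpha$ be finitely many events of types $(J_\alpha,p_\alpha)$. Let $N$ be the number of indices covered by the intervals whose events occur. For $\lambda,y>0$, with probability at least $1-e^{-y}$,
\[
N\le\frac2\lambda\Big(y+\sum_\alpha p_\alpha e^{\lambda|J_\alpha|}\Big).
\]
\end{lem}

\begin{proof}[{\bf Proof of Lemma \ref{lem1}}]
Let $Z$ be the sum of $\prod_\alpha e^{\lambda|J_\alpha|}\ind_{E_\alpha}$ over all subfamilies with pairwise disjoint intervals, including the empty one. Successive conditioning gives $\EE Z\le\prod_\alpha(1+p_\alpha e^{\lambda|J_\alpha|})\le\exp(\sum_\alpha p_\alpha e^{\lambda|J_\alpha|})$. Among the intervals whose events occur, take a minimal subfamily with the same union and order it by left endpoint. Its odd-numbered members are pairwise disjoint, as are its even-numbered members. One of these two families covers at least $N/2$ indices. Hence $Z\ge e^{\lambda N/2}$, and Markov's inequality completes the proof.
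\end{proof}

\begin{lem}\label{lem2}
If $U\ge0$, $\EE U=1$ and $\EE U^2\le K$, then for $x\ge1$ and $\lambda>0$,
\[
\EE(1+xU/K)^{-\lambda}\le\exp\{-(1-x^{-\lambda})/K\}.
\]
\end{lem}

\begin{proof}[{\bf Proof of Lemma \ref{lem2}}]
We have $1-(1+xu/K)^{-\lambda}=u\psi(u)$, where
\[
\psi(u)=\frac{\lambda x}K\int_0^1(1+sxu/K)^{-\lambda-1}\,ds
\]
is convex and decreasing. Jensen's inequality under the probability measure $U\,d\PP$ gives
\[
\EE\{U\psi(U)\}\ge\psi(\EE U^2)\ge\psi(K)=\frac{1-(1+x)^{-\lambda}}K\ge\frac{1-x^{-\lambda}}K .
\]
The claim follows from $1-y\le e^{-y}$.
\end{proof}

In the next lemma and in the proof of Theorem \ref{thm1}, the hypotheses of that theorem are in force, and $C$ denotes constants that depend only on $R$. We may take $n$ and $b$ to exceed any such constant. We also have $b\ge K^2/\kappa$ and $T\ge b^2z/\kappa\ge Kz\ge m$, so $M\le2T/m$. Put
\[
R_1=eR,\qquad v_i=\sigma_{t_i}^2,\qquad S_i=\sum_{t\in I_i}\frac{X_t^2}{v_i},\qquad
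\pi(c)=\frac{4R_1^2m\kappa}{c^2}+\Big(\frac{2R_1m}{c}\Big)^3 .
\]
Assumption \ref{a2} gives
\begin{equation}\label{eq:ratio}
R_1^{-1}e^{-|i-j|}\le\sigma_s^2/v_i\le R_1e^{|i-j|}\qquad(s\in I_j).
\end{equation}
Since $m^2=n^2K^2\le n^2\kappa b$,
\begin{equation}\label{eq:pi}
cM\pi(c)\le Cn^2\,\frac{\kappa T}{b}\Big(\frac bc+\frac{b^2}{c^2}\Big).
\end{equation}

\begin{lem}\label{lem3}
Let $c>0$ and let $k\ge1$ be an integer. Put $w_k=\rho+6+12\rho/\sqrt n+3k$ and $\theta=\max\{25,n/(64\rho^2)\}$.
\begin{enumerate}
\item[(a)] The event $\{S_i>c,\ a_i>4R_1v_i\}$ is contained in a union, over $j\neq i$, of events of type $([i\wedge j,i\vee j],\ \pi(c)e^{-n|i-j|/256})$.
\item[(b)] If $i>k$, then $\{S_i>c,\ a_i<e^{-3k}v_i/(2R_1)\}$ is contained in an event of type $([i-k,i],\ \pi(c)e^{-nk/256})$.
\item[(c)] $\PP(S_i>c,\ \ua_i>Rv_i)\le\pi(c)e^{-z-2n\rho-16n}$.
\item[(d)] If $\lceil w_k\rceil<i<M-\lceil w_k\rceil$, then $\{S_i>c,\ \Lambda\ua_i<Re^{5-3k}v_i\}$ is contained in an event of type $([i-\lceil w_k\rceil,i+\lceil w_k\rceil],\ \pi(c)e^{-\theta w_k})$.
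\end{enumerate}
\end{lem}

\begin{proof}[{\bf Proof of Lemma \ref{lem3}}]
The event $S_i>c$ implies $\sum_{t\in I_i}U_t>c/R_1$. Given $\cF_{t_i-1}$, the latter has probability at most $\pi(c)$. This is trivial for $c<2R_1m$ and is Chebyshev's inequality otherwise. In each part below, the condition on the pilot implies a condition on variables $U_s$ with $s\notin I_i$. We bound the indicator of that condition by a product of nonnegative factors, attached to disjoint dates or blocks, whose conditional means have deterministic bounds. By successive conditioning, these bounds multiply with each other and with $\pi(c)$.

\emph{Parts (a) and (b).} A complete block has $G\ge n/128$ groups. Let $\nu_j$ be the lower median of the group averages of $U_t$ in $I_j$. Given the past, a group average exceeds $4e^d$ with probability at most $e^{-d}/4$, by Markov's inequality. It is below $1/2$ with probability at most $1/16$, by Chebyshev's inequality. A union bound over sets of at least $G/2$ groups gives
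\[
\PP(\nu_j>4e^d\mid\cF_{t_j-1})\le e^{-dG/2}\le e^{-nd/256},\qquad
\PP(\nu_j<1/2\mid\cF_{t_j-1})\le2^{-G}\le e^{-n/256}.
\]
By \eqref{eq:ratio}, $a_i>4R_1v_i$ implies $\nu_j>4e^{|i-j|}$ for some complete block $j\ne i$. Likewise, $a_i<e^{-3k}v_i/(2R_1)$ implies $\nu_{i-d}<1/2$ for all $d=1,\dots,k$. This proves (a) and (b).

\emph{Part (c).} Put $\omega_s=e^{-|s-t_i|/(\rho m)}$. If $\ua_i>Rv_i$, then \eqref{eq:lcb} and Assumption \ref{a2} give
\[
\prod_{s\notin I_i}(1+\omega_sU_s/K)^2\ge e^{n(\rho+4)^2}=e^{z+8n\rho+16n}.
\]
Each factor has conditional mean at most $1+2\omega_s/K+\omega_s^2/K\le e^{3\omega_s/K}$, and $\sum_{s\notin I_i}\omega_s\le2\rho m$. The product of these bounds is at most $e^{6n\rho}$, which proves (c).

\emph{Part (d).} Put
\[
x=\frac{12\rho}{\sqrt n}+3k,\quad w=w_k=\rho+6+x,\quad u=w+3,\quad \gamma=2+\frac1\rho,\quad n'=\frac{2n}{\gamma}\ge\frac{2n}3 .
\]
The condition on the pilot reads $\ua_i<e^{-u}v_i/R$. Let $x_s=e^{u-\gamma|s-t_i|/m}$, and keep only the dates with $m\le|s-t_i|\le um/\gamma$. They lie outside $I_i$ and inside the stated interval of blocks, and they have $x_s\ge1$. By \eqref{eq:lcb} and Assumption \ref{a2}, the sum over these dates satisfies
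\begin{equation}\label{eq:small}
\sum_s\log(1+x_sU_s/K)\le\frac{n(\rho+4)^2}2\le\frac{n'(\rho+6)^2}2,
\end{equation}
where we used $\sqrt{1+1/(2\rho)}\,(\rho+4)\le\rho+6$. For $\lambda>0$, comparison of a monotone sum with an integral, together with $\gamma\le3$, gives
\[
\frac1K\sum_s(1-x_s^{-\lambda})\ge\frac{2m}{K\gamma}\int_0^{u-\gamma}(1-e^{-\lambda y})\,dy\ge n'\Big(\frac{\lambda w^2}2-\frac{\lambda^2w^3}6\Big).
\]
The indicator of \eqref{eq:small} is at most $e^{\lambda n'(\rho+6)^2/2}\prod_s(1+x_sU_s/K)^{-\lambda}$. Apply Lemma \ref{lem2} conditionally to each factor, use $w^2-(\rho+6)^2\ge wx$, and choose $\lambda=3x/(2w^2)$. The resulting bound is
\[
\exp\Big\{-n'\Big(\frac{\lambda wx}2-\frac{\lambda^2w^3}6\Big)\Big\}=\exp\Big(-\frac{3n'x^2}{8w}\Big)\le\exp\Big(-\frac{nx^2}{4w}\Big).
\]
For large $n$ we have $w/x\le3+\min(\sqrt n/12,\rho/3)\le\min(\sqrt n/10,4\rho)$. Hence $nx^2/(4w)\ge\theta w$.
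\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
We may take $Q=1$. Define
\[
b_k=\frac{be^{-3k}}{2R_1}\ \ (k\ge1),\qquad b^+=4R_1b,\qquad \beta=2R_1(b+m),\qquad G_i(c)=\sum_{t\in I_i}\min\Big(\frac{X_t^2}{v_i},c\Big).
\]
The function $G_i$ is continuous and nondecreasing, and $\min(S_i,c)\le G_i(c)\le S_i$. By \eqref{eq:proxy},
\begin{equation}\label{eq:Ghat}
\hat G_i:=\sum_{t\in I_i}\frac{\hat\sigma_t^2}{v_i}=\min\Big\{G_i\Big(\frac{ba_i}{v_i}\Big),\ \frac{(b+m)\Lambda\ua_i}{v_i}\Big\}.
\end{equation}
We use the concentration inequalities with $y=z+3$, or with $y=z+3+k$ when there is a level $k$. The failure probabilities are added at the end.

\medskip\noindent\emph{Step 1: an oracle proxy.}
For $t\in I_i$, let $\tau_t=b_1v_i/\sigma_t^2$ and $W_t=\min(U_t,\tau_t)$. The level $\tau_t$ is predictable, and $2\le b_1/R_1\le\tau_t\le b$. The inequality $(y-a)_+\le y^2/(4a)$ gives
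\begin{equation}\label{eq:bias}
0\le1-\EE_{t-1}W_t=\EE_{t-1}(U_t-\tau_t)_+\le\frac{\kappa}{4(\tau_t-1)}\le\frac{C\kappa}b .
\end{equation}
Clipping does not increase the conditional variance. By \eqref{eq:freedman} and $\sqrt{\kappa Tz}\le\kappa T/b+bz$,
\begin{equation}\label{eq:oracle}
\Big|\sum_tq_t(W_t-1)\Big|\le C(\kappa T/b+bz).
\end{equation}
Within $I_i$, both $\hat\sigma_t^2$ and $\sigma_t^2W_t$ clip $X_t^2$ at a level that does not depend on $t$. Their differences on the block therefore have a common sign, and
\begin{equation}\label{eq:reduce}
\sum_t\Big|\frac{\hat\sigma_t^2}{\sigma_t^2}-W_t\Big|\le R_1\sum_i|\hat G_i-G_i(b_1)|.
\end{equation}

We record two bounds that do not involve the pilots:
\begin{equation}\label{eq:two}
\sum_i\{G_i(b^+)-G_i(b_1)\}\le C(\kappa T/b+bz),\qquad \sum_i\{G_i(b_1)-\beta\}_+\le C(\kappa T/b+bz).
\end{equation}
The first sum consists of $T$ adapted terms in $[0,b^+]$, each at most $R_1(U_t-\tau_t)_+$. Its bound follows from \eqref{eq:chernoff} and \eqref{eq:bias}. For the second, let $Z_i=\sum_{t\in I_i}(W_t-\EE_{t-1}W_t)$. Then $G_i(b_1)\le R_1(m+Z_i)$, so $\{G_i(b_1)-\beta\}_+\le R_1(Z_i-b)_+$. We have $e^{(x-1)_+}\le e^x-x$ for all $x$, and $e^x\le1+x+x^2$ for $x\le1$. Hence
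\[
\EE\{e^{(Z_i/b-1)_+}\mid\cF_{t_i-1}\}\le\EE(e^{Z_i/b}\mid\cF_{t_i-1})\le e^{m\kappa/b^2}.
\]
Multiplying over blocks and applying Markov's inequality gives the second bound in \eqref{eq:two}.

\medskip\noindent\emph{Step 2: too much clipping.}
Call block $i$ \emph{$k$-low} if $a_i<e^{-3k}v_i/(2R_1)$ or $\Lambda\ua_i<Re^{5-3k}v_i$. By \eqref{eq:Ghat}, a block that is not $1$-low has $\hat G_i\ge\min\{G_i(b_1),\beta\}$, and a block that is not $k$-low has $\hat G_i\ge\min(S_i,b_k)$. We claim that
\begin{equation}\label{eq:layers}
\big[\min\{G_i(b_1),\beta\}-\hat G_i\big]_+\le\sum_{k\ge1}\beta e^{3-3k}\,\ind\{S_i>b_{k+1},\ i\text{ is $k$-low}\}.
\end{equation}
The left side vanishes unless $i$ is $1$-low, and it is at most the length of $\{c\in(0,\beta):\hat G_i\le c<S_i\}$. The term $k=1$ covers the part of this set in $[b_2,\beta)$. For $k\ge2$, the part in $[b_{k+1},b_k)$ has length at most $b_k\le\beta e^{3-3k}$. It is empty unless $S_i>b_{k+1}$ and $i$ is $k$-low. This proves \eqref{eq:layers}.

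Let $N_k$ count the $k$-low blocks with $S_i>b_{k+1}$. Parts (b) and (d) of Lemma \ref{lem3} omit at most $C(\rho+k)$ boundary blocks. Apply Lemma \ref{lem1} to the events in (b) with $\lambda=n/1024$, and to those in (d) with $\lambda=\theta/6$. Their intervals have lengths at most $2k$ and $3w_k$, respectively. We obtain
\[
N_k\le C(\rho+k)+C\Big(\frac1n+\frac1\theta\Big)(z+k)+CM\pi(b_{k+1})\big(e^{-nk/512}+e^{-\theta w_k/2}\big).
\]
Now $z/n=\rho^2$, $z/\theta\le64\rho^4$, and
\[
\frac{\theta w_k}2\ge\Big(\frac{25}4+\frac n{256\rho^2}\Big)(\rho+3k)\ge18k+\frac{\sqrt n}4 .
\]
Thus, for large $n$, $N_k\le C(\rho^4+k)+Cn^{-3}e^{-7k}M\pi(b_{k+1})$. Since $m\le nb$, we have $\beta\le Cnb$, and \eqref{eq:pi} gives $\beta e^{-3k}M\pi(b_{k+1})\le Cn^3e^{6k}\kappa T/b$. Summing \eqref{eq:layers} over $i$ and using \eqref{eq:two},
\begin{equation}\label{eq:under}
\sum_i\{G_i(b_1)-\hat G_i\}_+\le C\{\kappa T/b+bz+(b+m)\rho^4\}.
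\end{equation}

\medskip\noindent\emph{Step 3: too little clipping.}
By \eqref{eq:pi}, $M\pi(b)\le Cn^2(z+\rho^2\Lambda)\le Cn^3\rho^2e^{2\rho}$. For large $n$, Lemma \ref{lem3}(c) and a union bound show that, with probability at least $1-e^{-z-3}$, every block with $S_i>b$ has $\ua_i\le Rv_i$. We work on this event and put $\gamma_k=R(b+m)\Lambda e^{-k}$ for $k\ge0$.

Call block $i$ \emph{high} if $a_i>4R_1v_i$. If $i$ is not high, or if $S_i\le b$, then $\hat G_i\le G_i(b^+)$. In the remaining case, $\hat G_i\le\min(S_i,\gamma_0)$. This minimum exceeds $b$, so it lies in $(\gamma_{k+1},\gamma_k]$ for some $k$ with $\gamma_k>b$. Consequently
\[
\sum_i\{\hat G_i-G_i(b^+)\}_+\le\sum_{k\ge0:\ \gamma_k>b}\gamma_kN_k',
\]
where $N'_k$ counts the high blocks with $S_i>\gamma_{k+1}$. Lemma \ref{lem3}(a) and Lemma \ref{lem1} with $\lambda=n/1024$ give
\[
N_k'\le\frac{C(z+k)}n+CM\pi(\gamma_{k+1})\sum_{d\ge1}e^{-nd/512}\le C(\rho^2+k)+Cn^{-2}M\pi(\gamma_{k+1}).
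\]
For $\gamma_k>b$, \eqref{eq:pi} gives $\gamma_kn^{-2}M\pi(\gamma_{k+1})\le C(\kappa T/b)(b/\gamma_k)$. The ratios $b/\gamma_k$ over these $k$ have a bounded sum. Together with \eqref{eq:two}, this yields
\begin{equation}\label{eq:over}
\sum_i\{\hat G_i-G_i(b_1)\}_+\le C\{\kappa T/b+bz+(b+m)\rho^2\Lambda\}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
The total failure probability is at most
\[
e^{-z-3}\Big(5+2\sum_{k\ge1}e^{-k}+\sum_{k\ge0}e^{-k}\Big)<e^{-z}.
\]
Combine \eqref{eq:oracle}, \eqref{eq:reduce}, \eqref{eq:under} and \eqref{eq:over}. Since $\rho^2\le\Lambda$,
\[
T|D(q)|\le C\{\kappa T/b+b(z+\rho^2\Lambda)+m\rho^2\Lambda\}=C\Big\{2\sqrt{\kappa T(z+\rho^2\Lambda)}+Kz\Lambda\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop1}}]
Assumption \ref{a1} holds with $\kappa=A$, and $\sigma_s^2\le A\sigma_t^2$ for $t\le s\le t+m'$. For weights with decay rate $\lambda$,
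\[
\neff=\frac{1+\lambda}{1+\lambda^{m'+1}}\sum_{j=0}^{m'}\lambda^j,
\]
so every weight is at most $2/\neff$. Also $\neff\le m'+1$. Take $\eta\in(0,1/2)$, put $d=\lfloor\eta\neff\rfloor$, and let $t<u\le\min(t+d,T)$. The dates in $[t,u)$ carry at most $2\eta$ of the weights $w_{s,t}$ and at most $4\eta$ of the weights $\neff w_{s,t}^2$. On these dates, bound $\sigma_s^2$ and $\kappa_s$ in terms of $\sigma_t$. On the rest of the window, bound them in terms of $\sigma_u$. Then \eqref{eq:waz} gives
\[
\sigma_t^2\le\sum_sw_{s,t}\sigma_s^2+\frac c2\sqrt{\kappa_t^\dagger}\le\big(2A\eta+c\sqrt{A\eta}\big)\sigma_t^2+\big(A+c\sqrt A/2\big)\sigma_u^2 .
\]
Choose $\eta$ so that the first coefficient is at most $1/2$. Variances at most $d$ dates apart then differ by a factor of at most $R=\max(e,2A+c\sqrt A)$. By chaining, Assumption \ref{a2} holds for every positive integer $m\le d/\log R$. By \eqref{eq:waz}, for large $T$ this includes all $m\le\eta'\max(z,\sqrt T)$, where $\eta'\in(0,1)$ depends only on $A$ and $c$.

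Apply Theorem \ref{thm1} at level $z'=\max(z,z_0)$ with $m=\lfloor\eta'z'\rfloor$, where $z_0$ is a large constant depending on $A$ and $c$. Then $n$ is large and $1\le\rho^2\le2K/\eta'$, so $\Lambda$ is bounded. For $T\ge Cz$, this $m$ is admissible and the condition on $b$ holds. The resulting radius is at most $C\sqrt{z/T}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
It suffices to treat $R=1$. In each model below we specify independent variables $Y_t=X_t^2$ and give the returns independent fair signs. Assumption \ref{a1} then amounts to $\EE Y_t^2\le K(\EE Y_t)^2$.

For \eqref{eq:low1}, let $\delta=\frac12\sqrt{\kappa z/T}$, which is at most $\min(1,\kappa/2)$ for large $C'$. Consider the two models in which the $Y_t$ are i.i.d.\ Bernoulli with means $1/K$ and $(1+\delta)/K$. Bounding the Kullback--Leibler divergence of each coordinate by its $\chi^2$ divergence gives a total of at most $T\delta^2/\kappa=z/4$. A proxy of radius $\delta/4$, used with $q\equiv1$, would distinguish the models with both error probabilities at most $e^{-z}$. By the Bretagnolle--Huber inequality \citep[Chapter 2]{Tsybakov09}, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Since $\frac12e^{-z/4}>2e^{-z}$ for $z\ge2$, no such proxy exists.

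We turn to \eqref{eq:low2}. Let $C_1>1/\kappa$ be a large constant depending only on $\kappa$, and let $H$ be the largest integer multiple of $2/m$ with
\begin{equation}\label{eq:H}
H\le\rho-C_1(1+\rho/\sqrt m).
\end{equation}
For $C'\ge C_1$ we have $\Lambda_0\le e^{H+C_1+2}$. If $H<1$, then $\Lambda_0$ is bounded, and \eqref{eq:low2} follows from \eqref{eq:low1} for large $C'$. Assume $H\ge1$, so that $\rho>C_1$. Since $m=Kz/\rho^2$, it is enough to prove
\begin{equation}\label{eq:goal}
r_*\ge c_\kappa\min\Big\{\frac1\rho,\ \frac{e^{H/2}}{\rho\sqrt T}+\frac{me^H}T\Big\}
\end{equation}
for some $c_\kappa>0$. We choose parameters according to which term of the sum is larger.
\begin{itemize}
\item \emph{Case 1: $T<(m\rho)^2e^H$.} Put $\Delta=\pi=B=0$ and $r=\min\{1/(64\rho),\ me^H/(9T)\}$.
\item \emph{Case 2: $T\ge(m\rho)^2e^H$.} Put
\[
\Delta=\frac{e^{H/2}}{8000K\sqrt T},\qquad B=\frac1{8\rho\Delta},\qquad \pi=\frac\Delta B,\qquad r=\frac\Delta{256\rho}.
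\]
Then $\Delta\le1/m$, $B\ge1000K$, $\pi B^2=1/(8\rho)$ and $T\pi\le(m\rho)^2e^H$.
\end{itemize}
In both cases, \eqref{eq:goal} follows if no proxy has radius $r$. Suppose that one does.

\medskip\noindent\emph{Step 1: peaks and valleys.}
Let $k=mH/2$ and $w=2k+m+2\le4m\rho\le4Kz$. Divide the dates into $M=\lfloor T/w\rfloor$ consecutive cells of length $w$, and set $Y_t=e^{-H/2}$ on the remaining dates. For large $C'$ we have $M\ge100$ and $M\ge T/(8m\rho)$. If $t$ is the $j$th date of a cell, put
\[
\varphi_t=\min(j-1,\ w-j,\ k)/m .
\]
This profile equals $H/2$ on $m+2$ consecutive dates. We call the middle $m$ of them the \emph{plateau}. Each plateau date has a label $\xi_t\in\{-1,1\}$, and each cell has a shape, either peak or valley. Let $p=(1+1/\rho)/K<1$.

In a peak cell, $Y_t$ has the following law $P_t$. Off the plateau, it equals $e^{\varphi_t-H/2}/p$ with probability $p$ and is zero otherwise. On the plateau, it has this same law with probability $1-\pi$. With probability $\pi$ the date is instead \emph{marked}, and $Y_t=1+B(1+\xi_t)/2$. In Case 2, the values $0$, $1/p$, $1$ and $1+B$ are distinct. We have $\sigma_t^2=e^{\varphi_t-H/2}$ off the plateau and $\sigma_t^2=1+\Delta(1+\xi_t)/2$ on it. Since $1/p+4\pi B^2\le K$,
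\[
\EE Y_t^2\le Ke^{2\varphi_t-H}\le K\sigma_t^4 .
\]

In a valley cell, we arrange that $\sigma_t^2=e^{-\varphi_t-H/2}$. For a small $\eta\in(0,1/4)$, the law of $Y_t$ has the atomic part
\[
\eta\,e^{-4\varphi_t\ind\{y>0\}}P_t(dy).
\]
Its remaining mass, which is at least $1-\eta$, is uniform on $[(1-\eta)y_t,(1+\eta)y_t]$. The atomic part contributes at most $2\eta\sigma_t^2$ to the mean, so we can choose $y_t>0$ to make the mean exactly $\sigma_t^2$. The atomic part contributes at most $\eta K\sigma_t^4$ to the second moment. Hence
\[
\frac{\EE Y_t^2}{\sigma_t^4}\le\eta K+\frac{1+\eta^2}{1-\eta}\le K
\]
for a suitable $\eta$ depending only on $\kappa$.

For every choice of shapes and labels, $\log\sigma_t^2$ changes by at most $1/m$ per date. Each choice thus defines a model satisfying Assumptions \ref{a1} and \ref{a2}. Now draw all shapes and labels independently and uniformly. Under the resulting mixture, \eqref{eq:radius} continues to hold for any weights that are functions of the shapes and labels.

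\medskip\noindent\emph{Step 2: the likelihood ratio.}
Call cell $i$ \emph{ambiguous} if each of its observations is an atom of the corresponding $P_t$. Peak cells are ambiguous almost surely. On an ambiguous cell, the likelihood ratio of valley to peak, given the labels, is $e^{-\Gamma_i}$, where
\[
\Gamma_i=w\log(1/\eta)+4\sum_{t\text{ in cell }i}\varphi_t\ind\{Y_t>0\}\ \ge0 .
\]
In a peak cell, the $m+2$ central dates contribute at most $2H(m+2)$ to the second term. The other $mH$ dates contribute independent terms in $[0,2H]$, with total mean $4pk(k-1)/m\le pmH^2$. By Hoeffding's inequality, their total exceeds $pmH^2+\sqrt{2mH^3x}$ with probability at most $e^{-x}$. These terms are independent of the plateau observations.

Call a cell a \emph{candidate} if it is a peak cell (Case 1), or a peak cell with a marked date (Case 2). The expected number of candidates is at most $(m\rho)^2e^H$. Take $x=\log\{100(m\rho)^2e^H\}$, which is $O(\rho+\log m)$. Since $H\le\rho$ and $\log m\le\sqrt m$, we have $\sqrt{mH^3x}=O(m\rho+\sqrt m\rho^2)$. With probability at least $0.99$, every candidate therefore satisfies
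\[
\Gamma_i\le\frac{mH^2}K+C_2(m\rho+\sqrt m\rho^2),
\]
where $C_2$ depends on $\kappa$ but not on $C_1$. By \eqref{eq:H},
\[
\frac{mH^2}K\le\frac{m\rho H}K\le z-\frac{C_1}K(m\rho+\sqrt m\rho^2).
\]
Choose $C_1\ge K(C_2+3)$. Then, with probability at least $0.99$, all candidates have $\Gamma_i\le z-3$.

\medskip\noindent\emph{Step 3: the proxy is large on some candidate.}
Let $V_i$ be the sum of $\hat\sigma_t^2$ over the plateau of cell $i$. Let $E$ be the event that some ambiguous cell has $\Gamma_i\le z-3$ and $V_i>4rTe^{-H}$. We show that $\PP(E)\ge1/4$.

Let $\mathcal P$ be the set of plateau dates of peak cells, and let $N=|\mathcal P|$. By Chebyshev's inequality, with probability at least $0.96$,
\begin{equation}\label{eq:N}
N\ge mM/4\ge T/(32\rho).
\end{equation}

In Case 1, take $q=\ind_{\mathcal P}$. If $|D(q)|\le r$ and \eqref{eq:N} holds, then $\sum_{t\in\mathcal P}\hat\sigma_t^2\ge N-rT\ge N/2$. Some candidate then has $V_i\ge m/2>4rTe^{-H}$. Thus $\PP(E)\ge1-e^{-2}-0.04-0.01>1/4$.

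In Case 2, take $q_t=\xi_t\sigma_t^2/2$ on $\mathcal P$ and $q_t=0$ elsewhere. With $x_t=\hat\sigma_t^2-1-\Delta/2$,
\[
2TD(q)=\sum_{t\in\mathcal P}\xi_tx_t-N\Delta/2 .
\]
If $|D(q)|\le r$ and \eqref{eq:N} holds, then $\sum_{t\in\mathcal P}\xi_tx_t\ge N\Delta/4\ge mM\Delta/16$. Given the shapes and the returns, the labels of the unmarked dates in $\mathcal P$ are still independent fair signs. These dates therefore contribute a nonpositive amount with probability at least $1/2$. By Markov's inequality, $\mathcal P$ contains at most $20mM\pi$ marked dates with probability at least $0.95$. When all these events occur, some marked date has $|x_t|\ge B/320>2$. Since $x_t\ge-3/2$, that date has $\hat\sigma_t^2\ge B/320$. Its cell is a candidate, and
\[
V_i\ge\frac1{2560\rho\Delta}>\frac{\Delta^2Te^{-H}}{64\rho\Delta}=4rTe^{-H}.
\]
Thus $\PP(E)\ge\frac12-e^{-2}-0.04-0.05-0.01>1/4$.

\medskip\noindent\emph{Step 4: that cell may be a valley.}
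Now let $q$ be the indicator of all plateau dates, and condition on the labels and the returns. This determines the proxy and the event $E$, and it leaves the shapes independent. On $E$, let $i$ be the first cell with the properties that define $E$. Since $0\le\Gamma_i\le z-3$, each of its two shapes has conditional probability at least $e^{3-z}/2$.

With the other shapes fixed, changing cell $i$ from peak to valley increases $TD(q)$ by at least $(e^H-1)V_i\ge e^HV_i/2>2rT$. At least one of the two shapes therefore gives $|D(q)|>r$. It follows that
\[
\PP\{|D(q)|>r\}\ge\tfrac14\cdot\tfrac12e^{3-z}>e^{-z},
\]
which contradicts \eqref{eq:radius}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor1}}]
All limits are as $\ell\to\infty$. We have $z\ge\ell$ and $T/z\ge\ell^2$, so $m_*\to\infty$ and Theorem \ref{thm2} applies. Note also that $r_*$ is nonincreasing in $m$.

For the first statement, apply Theorem \ref{thm1} with time scale $\lceil(1+\varepsilon)m_*\rceil\le m$. Then $n\to\infty$ and $\rho/\log\ell\to(1+\varepsilon)^{-1/2}<1$, so $\rho^2\Lambda=o(\ell)$. Hence $\rho^2\Lambda=o(z)$, $z\Lambda/T=o(\sqrt{z/T})$ and $b\to\infty$. This gives the upper bound. The lower bound is \eqref{eq:low1}.

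For the second statement, apply \eqref{eq:low2} with time scale $\lfloor(1-\varepsilon)m_*\rfloor\ge m$. Now $\rho/\log\ell\to(1-\varepsilon)^{-1/2}>1+\varepsilon/2$, so eventually $\Lambda_0\ge\ell^{1+\varepsilon/2}$. Whether $\ell=z$ or $\ell=\sqrt{T/z}$,
\[
\frac{r_*}{\sqrt{z/T}}\ge\frac1{C'\rho^2}\min\Big\{\sqrt{T/z},\ \sqrt{\Lambda_0/z}+\Lambda_0\sqrt{z/T}\Big\}\ge\frac{\ell^{\varepsilon/4}}{C'\rho^2}.
\]
This eventually exceeds $\sqrt\kappa\,\ell^{\varepsilon/5}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
By rescaling we may take $v=1$. Here $C$ depends only on $\kappa,A,\phi$, and $b=\sqrt{T/z}$ may be assumed large. Note that $T/b=bz=\sqrt{Tz}$. Each concentration bound below is used with $y=z+3$, and the failure probabilities sum to at most $8e^{-z-3}<e^{-z}$.

Fix $c\ge1$ and put $x_t=\sigma_t^2/c$. By Assumption \ref{a3},
\[
\EE_{t-1}(1+x_{t+1})\le1+\phi x_t+\frac{(1-\phi)A}c\le(1+x_t)\exp\Big\{(1-\phi)\Big(\frac Ac-\frac{x_t}{1+x_t}\Big)\Big\}.
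\]
Thus $(1+x_{t+1})\exp[(1-\phi)\sum_{s\le t}\{x_s/(1+x_s)-A/c\}]$ is a supermartingale with initial mean at most $1+A$. Markov's inequality and $\min(x,1)\le2x/(1+x)$ give
\begin{equation}\label{eq:drift}
\sum_t\min(\sigma_t^2/c,1)\le2AT/c+Cz .
\end{equation}
We use this at the two levels $c_-=b/2$ and $c_+=8Ab$.

By \eqref{eq:chernoff} and \eqref{eq:drift},
\[
\sum_t\min(X_t^2/c_+,1)\le4AT/c_++Cz=\tfrac12\sqrt{Tz}+Cz<\sqrt{Tz},
\]
so $\hat c\le c_+$. Next, $X_t^2\ge U_t$ and $\EE_{t-1}\min(U_t,c_-)\ge1-K/c_-$. By \eqref{eq:freedman},
\[
\sum_t\min(X_t^2,c_-)\ge\sum_t\min(U_t,c_-)\ge T-C\sqrt{Tz}\ge T/2=c_-\sqrt{Tz},
\]
so $\hat c\ge c_-$.

Put $W_t^\pm=\min(X_t^2,c_\pm)/\sigma_t^2\in[0,c_\pm]$. We have shown that $W_t^-\le\hat\sigma_t^2/\sigma_t^2\le W_t^+$ for all $t$. Moreover,
\[
\EE_{t-1}(W_t^+-W_t^-)\le1-\EE_{t-1}W_t^-=\EE_{t-1}(U_t-c_-/\sigma_t^2)_+\le K\min(\sigma_t^2/c_-,1).
\]
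By \eqref{eq:drift}, the right sides sum to at most $C\sqrt{Tz}$. Hence \eqref{eq:chernoff} gives $\sum_t(W_t^+-W_t^-)\le C\sqrt{Tz}$, and \eqref{eq:freedman} gives $|\sum_tq_t(W_t^--1)|\le C\sqrt{Tz}$. The sum of these two quantities bounds $T|D(q)|$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor2}}]
The weights $q_t^{(j)}=\sigma_t^2\{g(h_{jt})-g(\sigma_t^2)\}$ are predictable and bounded by $Q$. By \eqref{eq:loss},
\[
(\hat L_j-\hat L_k)-(L_j-L_k)=D(q^{(j)})-D(q^{(k)}).
\]
Apply \eqref{eq:radius} to each $q^{(j)}/Q$ and take a union bound.
\end{proof}

\end{document}
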